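\documentclass{article}
\usepackage[a4paper,margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\ELL}{\mathrm L}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cL}{\mathcal L}
\newcommand{\hL}{\hat{\mathcal L}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\jx}{\langle x\rangle}
\title{\textbf{Geometrically ergodic lifts of subgeometric diffusions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

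\begin{abstract}
We ask whether a second-order lift of a diffusion with no spectral gap can
converge exponentially. For the target $\exp(-(1+|x|^2)^{\alpha/2})$ on $\R^d$,
we prove that underdamped Langevin dynamics with friction $(1+|x|^2)^{-1/3}$ is
geometrically ergodic whenever $\alpha\ge2/3$. For $\alpha<2/3$, no lift of the
overdamped diffusion with sub-Gaussian velocities converges exponentially.
Below this threshold, under a two-sided tail assumption that covers Student and
stretched exponential targets, a suitable vanishing friction turns the
$\ELL^\infty$--$\ELL^2$ rate $\gamma(t)$ of the overdamped diffusion into
$\gamma(t^2)$. This is optimal among such lifts, up to constants. A
non-quadratic kinetic energy lowers the threshold to $1/2$, which no lift can
improve. For stretched exponential targets these rates beat the square-root
bound of Gao, Roberts and Wang on weak flow Poincar\'e inequalities. We also
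show that, without a spectral gap, such an inequality of fixed duration
certifies nothing beyond a linear change of time.
\end{abstract}

\section{Introduction}
Adding a momentum variable to a reversible diffusion is a standard way of
suppressing diffusive motion. Building on \cite{CLP} and \cite{DHN}, \cite{EL}
formalised this construction as a \emph{second-order lift}, and proved that it
can at best replace the relaxation time by its square root. For convex
potentials, underdamped Langevin dynamics with a well-chosen constant friction
achieves this gain \citep{CLW}.

For heavy-tailed targets there is no spectral gap. \cite{GRW} carried the
square-root bound over to this setting by bounding the weak flow Poincar\'e
inequalities that a lift can satisfy. For polynomial tails, their bound allows
the exponent of convergence to double. The $\ELL^2$ estimates known for
constant friction \citep{BSWW} and for piecewise-deterministic samplers
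\citep{ADW} show no gain, although the one-dimensional Zig-Zag process does
gain in total variation \citep{VR22}. For tails $\exp(-|x|^\alpha)$ with
$\alpha<1$, the bound allows at best the rate $\exp(-ct^\alpha)$. This suggests
that every lift of a subgeometric diffusion is itself subgeometric.

In this note we show that this is not so. Exponential convergence for heavy
tails is usually obtained by multiplying the speed by an unbounded function of
the position \citep{DFG,VR23,MN,FNZ}, but the resulting processes are not lifts
of the overdamped Langevin diffusion. We keep the Hamiltonian flow unchanged
and only let the friction vanish in the tails. The closest ideas we know of are
the state-dependent friction of \cite{LT}, studied for strongly convex
potentials, and the position-dependent integration times of \cite{LBBG}. The
latter give geometric ergodicity per iteration in a one-dimensional family, with
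iterations of unbounded length.

We make three contributions. First, we sharpen the bound of \cite{GRW} by
removing its square root: without a spectral gap, a weak flow Poincar\'e
inequality cannot detect acceleration (Theorem~\ref{thm:wfpi}). Second, we find
the tail exponent at which exponential convergence becomes possible. It is
$2/3$ for sub-Gaussian velocities and $1/2$ for arbitrary lifts, and explicit
Langevin dynamics attain both values (Theorem~\ref{thm:threshold}). Finally, for
heavier tails satisfying Assumption~\ref{asp}, we determine the optimal rate in
each class of lifts, in every dimension (Theorem~\ref{thm:main}).

Section~\ref{sec:lift} introduces the lifts. Section~\ref{sec:wpi} recalls the
functional inequalities, and Section~\ref{sec:comp} compares them.
Section~\ref{sec:main} states and proves the main theorems, and
Section~\ref{sec:ex} applies them to standard targets.

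\section{Second-order Lift Structure}\label{sec:lift}
Let $U\in C^\infty(\R^d)$ tend to infinity at infinity, with $e^{-U}$
integrable, and let $\mu\propto e^{-U}$. We write $\jx=(1+|x|^2)^{1/2}$ and
$\bar\mu(r)=\mu(|x|\ge r)$. The overdamped Langevin diffusion has semigroup
$(P_t)$, generator $\cL=\frac12(\Delta-\nabla U\cdot\nabla)$ and Dirichlet form
$\cE(f)=\frac12\int|\nabla f|^2\dd\mu$. The letters $c,C$ denote positive
constants that may change from line to line and may depend on the target and
the process.

Let $(\hat P_t)$ be a strongly continuous Markov semigroup on
$\ELL^2(\hat\mu)$ with generator $\hL$, where
$\hat\mu(\dd x,\dd v)=\mu(\dd x)\kappa(x,\dd v)$ is an invariant law on
$\R^d\times\mathsf V$. For a function $f$ on $\R^d$, put $\hat f(x,v)=f(x)$.

\begin{definition}[\citealp{EL}]
$(\hat P_t)$ is a \emph{second-order lift} of $(P_t)$ if, for all
$f,g\in\mathcal D(\cL)$, we have $\hat f\in\mathcal D(\hL)$,
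$\langle\hat g,\hL\hat f\rangle=0$ and
$\frac12\langle\hL\hat f,\hL\hat g\rangle=\langle f,-\cL g\rangle$.
\end{definition}

Since $\hL$ is closed, every $f\in\mathcal D(\cE)$, and in particular every
bounded Lipschitz $f$, then satisfies
\begin{equation}\label{eq:lift}
\hat f\in\mathcal D(\hL),\qquad \langle\hat f,\hL\hat f\rangle=0,\qquad
\|\hL\hat f\|^2=2\cE(f).
\end{equation}
The definition fixes the variance of the velocity but not its tails, which will
turn out to matter.

\begin{definition}
For $q>1$, a lift is of \emph{class $q$} if there are a measurable
$w(x,v)\ge0$ and a constant $A$ such that, almost everywhere,
\[
|\hL\hat f|\le w\,|\nabla f(x)|\quad\text{for all }f\in C_c^\infty(\R^d),
\qquad \int e^{(w/A)^q}\kappa(x,\dd v)\le2 .
\]
By convention, \emph{every} lift is of class $1$, with $A=1$.
\end{definition}

Class $2$ consists of the lifts with sub-Gaussian velocities. It contains
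underdamped Langevin dynamics, randomised Hamiltonian Monte Carlo, the Zig-Zag
process and the Bouncy Particle Sampler, with any friction or refreshment rate.

Our lifts are Langevin dynamics with a general kinetic energy, as in \cite{ST};
see also \cite{LFR}. For $q\in(1,2]$ let $q'=q/(q-1)$, and set
\[
\psi(v)=\frac{\langle bv\rangle^{q'}}{q'}\ \text{ on }\mathsf V=\R^d
\quad(1<q\le2),\qquad
\psi(v)=\frac1{1-|bv|^2}\ \text{ on }\mathsf V=\{|bv|<1\}\quad(q=1).
\]
Here $b>0$ is chosen so that $\nabla\psi$ has identity covariance under
$\kappa\propto e^{-\psi}$. With $w=|\nabla\psi|$, one checks directly that
\begin{equation}\label{eq:psi}
\Delta\psi\le C+\tfrac12w^2,\qquad |v|\le C(1+w)^{q-1},\qquad
0\le\psi\le C(1+w)^q .
\end{equation}
Given a smooth, bounded friction $\sigma:\R^d\to(0,\infty)$, consider
\begin{equation}\label{eq:sde}
\begin{aligned}
\dd X_t&=\nabla\psi(V_t)\,\dd t,\\
\dd V_t&=-\nabla U(X_t)\,\dd t-\sigma(X_t)\nabla\psi(V_t)\,\dd t
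+\sqrt{2\sigma(X_t)}\,\dd B_t .
\end{aligned}
\end{equation}
For $q=2$ we have $\nabla\psi(v)=v$, and this is the usual underdamped
dynamics. The generator and the Hamiltonian are
\[
\hL=\nabla\psi\cdot\nabla_x-\nabla U\cdot\nabla_v
+\sigma(\Delta_v-\nabla\psi\cdot\nabla_v),\qquad H=U+\psi .
\]
For a diffusion generator $\cA$ we normalise $\Gamma$ by
$\cA e^{\lambda G}=\lambda e^{\lambda G}(\cA G+\lambda\Gamma(G))$. Thus
$\Gamma(G)=\sigma|\nabla_vG|^2$ for $\hL$, and $\Gamma(G)=\frac12|\nabla G|^2$
for $\cL$. We write $\|\zeta\|_\TV$ for the total mass of $|\zeta|$.

\begin{proposition}\label{prop:basic}
The solution of \eqref{eq:sde} is non-explosive, leaves
$\hat\mu=\mu\otimes\kappa$ invariant, and is a lift of class $q$. Both for this
process and for the overdamped diffusion, the time-one skeleton is irreducible,
compact sets are small, and the transition kernels converge to the invariant
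law in total variation, uniformly on compact sets.
\end{proposition}

The proof is routine and is given in the Appendix.

\section{Weak Poincar\'e inequalities}\label{sec:wpi}
We measure convergence by the nonincreasing functions
\[
\gamma(t)=\sup_{\|f\|_\osc\le1}\Var_\mu(P_tf),\qquad
\hat\gamma(t)=\sup_{\|g\|_\osc\le1}\Var_{\hat\mu}(\hat P_tg),
\]
where $\|f\|_\osc=\operatorname{ess\,sup}f-\operatorname{ess\,inf}f$, and $g$
may depend on both $x$ and $v$. A lift \emph{converges exponentially} if
$\hat\gamma(t)\le Ce^{-ct}$. For two rates we write $\phi_1\approx\phi_2$ if
\[
C^{-1}\phi_2(Ct)\le\phi_1(t)\le C\phi_2(t/C)\quad\text{for all large }t.
\]

\begin{definition}[\citealp{RW,ALPW,GRW}]
The optimal \emph{weak Poincar\'e inequality (WPI)} for $\cL$ is given by
\[
\beta^\star(s)=\sup_{f\in\mathcal D(\cL),\,\|f\|_\osc\le1}
\{\Var_\mu(f)-s\cE(f)\},\qquad
K^\star(\xi)=\sup_{s>0}\frac{\xi-\beta^\star(s)}s .
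\]
\end{definition}

\begin{definition}[\citealp{BSWW,GRW}]
Let $\beta_{\mathrm F}$ decrease to zero. A lift satisfies the \emph{weak flow
Poincar\'e inequality (WFPI)} with $\beta_{\mathrm F}$ and duration $T$ if, for
all $s>0$ and all centred $g\in\mathcal D(\hL)$,
\[
\int_0^T\|\hat P_tg\|^2\dd t\le
s\int_0^T\langle\hat P_tg,-\hL\hat P_tg\rangle\,\dd t
+\beta_{\mathrm F}(s)\|g\|_\osc^2 .
\]
We then put $K^*_{\mathrm F}(\xi)=\sup_{s>0}(\xi-\beta_{\mathrm F}(s))/s$.
\end{definition}

\begin{theorem}[{\citealp[Theorems 3.1 and 3.2]{GRW}}]\label{thm:known}
Let $F(x)=\int_x^{1/4}\frac{\dd\xi}{2K^\star(\xi)}$ and
$F_{\mathrm F}(x)=\int_x^{T/4}\frac{\dd\xi}{2K_{\mathrm F}^*(\xi)}$. If
$\beta^\star(s)\to0$ as $s\to\infty$, then $\gamma\le F^{-1}$. A WFPI implies,
for $t>T$, that
$\hat\gamma(t)\le\hat\gamma_{\mathrm F}(t):=T^{-1}F_{\mathrm F}^{-1}(t-T)$.
\end{theorem}

We call $\hat\gamma_{\mathrm F}$ the rate \emph{certified} by the WFPI. The main
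theorem of \cite{GRW} bounds $K^*_{\mathrm F}(\xi)$ by a quantity of order
$\sqrt{\xi K^\star(C\xi)}$. It is therefore a lower bound on
$\hat\gamma_{\mathrm F}$, which need not be a lower bound on $\hat\gamma$.

\section{Comparison of the WFPI with the WPI}\label{sec:comp}
This section uses only \eqref{eq:lift}, so it applies to lifts of any
reversible diffusion. We start with a non-asymptotic form of the short-time
expansion in \citet[Remark 2]{EL}.

\begin{lemma}\label{lem:diss}
For every lift, every $f\in\mathcal D(\cE)$ and every $t\ge0$,
\[
\Var_{\hat\mu}(\hat P_t\hat f)\ge\Var_\mu(f)-2t^2\cE(f).
\]
\end{lemma}

\begin{proof}
Assume that $f$ is centred. The symmetric form
$-\langle g,\hL g'\rangle-\langle\hL g,g'\rangle$ on $\mathcal D(\hL)$ is
nonnegative and vanishes at $g=g'=\hat f$. By Cauchy--Schwarz,
$\langle\hat f,\hL g\rangle=-\langle\hL\hat f,g\rangle$ for all
$g\in\mathcal D(\hL)$. Hence $\phi(t)=\langle\hat f,\hat P_t\hat f\rangle$
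satisfies
\[
\phi'(t)=-\langle\hL\hat f,\hat P_t\hat f\rangle,\qquad \phi'(0)=0,\qquad
\phi''(t)=-\langle\hL\hat f,\hat P_t\hL\hat f\rangle\ge-2\cE(f).
\]
So $\phi(t)\ge\|f\|^2-t^2\cE(f)$, and we conclude from
$\|\hat P_t\hat f\|^2\ge2\phi(t)-\|f\|^2$.
\end{proof}

\begin{theorem}\label{thm:wfpi}
If a lift satisfies a WFPI with $\beta_{\mathrm F}$ and duration $T$, then
\[
\beta_{\mathrm F}(s)\ge T\beta^\star\!\left(Ts+\tfrac23T^2\right),\qquad s>0 .
\]
If moreover $\cL$ has no spectral gap, then
$K^*_{\mathrm F}(\xi)\le2T^2K^\star(\xi/T)$ for all small $\xi$, and
$\hat\gamma_{\mathrm F}(t)\ge\gamma(2Tt+C)$ for all large $t$.
\end{theorem}

\begin{proof}
Apply the WFPI to $\hat f$, where $f$ is centred and $\|f\|_\osc\le1$. By
Lemma~\ref{lem:diss}, the left side is at least $T\|f\|^2-\frac23T^3\cE(f)$.
The integral on the right equals
$\frac12(\|f\|^2-\|\hat P_T\hat f\|^2)\le T^2\cE(f)$. This gives the first
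claim, and also $\beta^\star\to0$.

Without a gap, $\xi_0=T\beta^\star(2T^2)$ is positive. Let $\xi\le\xi_0$. For
$s\le T$ we have $\xi-\beta_{\mathrm F}(s)\le0$, while for $s\ge T$,
\[
\frac{\xi-\beta_{\mathrm F}(s)}s\le
2T^2\,\frac{\xi/T-\beta^\star(2Ts)}{2Ts}\le2T^2K^\star(\xi/T).
\]
Integrating, $2TF_{\mathrm F}(x)\ge F(x/T)-F(\xi_0/T)$ for $x\le\xi_0$. Now
take $x=T\hat\gamma_{\mathrm F}(t)$ and use $F^{-1}\ge\gamma$.
\end{proof}

\begin{remark}
Without a gap, $K^\star(\xi)=o(\xi)$ as $\xi\to0$. Theorem~\ref{thm:wfpi}
therefore shows that the square-root bound on $K^*_{\mathrm F}$ is never
attained. Any acceleration has to be proved by other means.
\end{remark}

\section{Main result}\label{sec:main}
Throughout this section $q\in[1,2]$ and $\alpha_q=q/(q+1)$, so that
$\alpha_2=2/3$ and $\alpha_1=1/2$.

\begin{theorem}\label{thm:threshold}\leavevmode
\begin{enumerate}
\item Suppose that $\liminf_{|x|\to\infty}x\cdot\nabla U(x)/|x|^{\alpha_q}>0$.
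Then for every $\varepsilon>0$, the lift \eqref{eq:sde} with
$\sigma(x)=\varepsilon\jx^{-2/(q+1)}$ is geometrically ergodic. More precisely,
there is a continuous $W\in\ELL^1(\hat\mu)$ such that, for all $z$ and $t$,
\[
\|\hat P_t(z,\cdot)-\hat\mu\|_\TV\le CW(z)e^{-ct},\qquad
\hat\gamma(t)\le Ce^{-ct}.
\]
\item If some lift of class $q$ converges exponentially, then
$\bar\mu(r)\le C\exp(-cr^{\alpha_q})$.
\end{enumerate}
\end{theorem}

To obtain exact rates for heavier tails, we need two-sided control of $U$. Call
$k:[1,\infty)\to[1,\infty)$ a \emph{profile of index} $\alpha\in[0,1)$ if it is
smooth and nondecreasing, $rk'(r)/k(r)\to\alpha$, and either $k\equiv1$ or
$k\to\infty$. In particular $k(2r)\le Ck(r)$.

\begin{assumption}\label{asp}
There are a profile $k$ of index $\alpha$ and constants $c_0,C_0>0$, $r_0\ge1$
such that, whenever $|x|=|x'|=r\ge r_0$,
\begin{enumerate}
\item[(A)] $x\cdot\nabla U(x)\ge d+c_0k(r)$;
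\item[(B)] $x\cdot\nabla U(x)\le C_0k(r)$ and $|U(x)-U(x')|\le C_0k(r)$.
\end{enumerate}
\end{assumption}

Given a profile and $\varepsilon>0$, define
\begin{equation}\label{eq:tau}
\tau_q(r)=\frac r{k(r)^{1/q}},\qquad
\sigma(x)=\varepsilon\,\frac{k(\jx)^{1-1/q}}{\jx}.
\end{equation}
The function $\tau_q$ eventually increases to infinity, and we denote its
inverse by $R_q$.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{asp} holds.
\begin{enumerate}
\item Every lift of class $q$ satisfies $\hat\gamma(t)\ge c\,\bar\mu(R_q(Ct))$
for all large $t$.
\item Let $\alpha<\alpha_q$. If $k\to\infty$, let $\varepsilon>0$ be arbitrary.
If $k\equiv1$, let $q=2$ and let $\varepsilon$ be small enough in terms of $d$
and $c_0$. Then the lift \eqref{eq:sde} with the friction \eqref{eq:tau}
satisfies
\[
\hat\gamma(t)\approx\bar\mu(R_q(t)).
\]
\item The overdamped diffusion satisfies $\gamma(t^2)\approx\bar\mu(R_2(t))$.
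\end{enumerate}
In particular, if $\alpha<2/3$, the best rate among lifts with sub-Gaussian
velocities is $\hat\gamma(t)\approx\gamma(t^2)$, and underdamped Langevin
dynamics attains it.
\end{theorem}

\begin{remark}
A particle falling from distance $r$ to $r/2$ gains kinetic energy of order
$k(r)$. So $\tau_2(r)$ is the time of free fall, whereas gradient flow needs
time $r^2/k(r)=\tau_2(r)^2$. For $q=2$ our friction is
$\varepsilon/\tau_2(\jx)$, which is critical damping at every scale at once.
For $q=1$ it is $\varepsilon/\jx$, whatever the profile.
\end{remark}

\begin{remark}
Above the threshold we do not claim that the exponential rate is optimal. The
borderline profiles with $\alpha=\alpha_q$ and
$\liminf k(r)/r^{\alpha_q}=0$ are covered by neither upper bound. We do not
track the dependence of the constants on $d$.
\end{remark}

The proofs have three ingredients:
\begin{itemize}
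\item A rare set cannot be emptied faster than the tails of the velocity allow
(Proposition~\ref{prop:lower}).
\item With the friction \eqref{eq:tau}, a modified energy decreases at exactly
this pace (Proposition~\ref{prop:drift}).
\item A drift condition alone would lose powers of $t$ for polynomial tails. We
recover the exact rate from the invariant law, by an induction over scales in
which the duration grows with the scale (Proposition~\ref{prop:scales}).
\end{itemize}
We prove the two theorems after these steps.

\begin{proposition}\label{prop:lower}
Let $0<r<R$ with $\bar\mu(r)\le1/4$, and put
$L=\log(2\bar\mu(r)/\bar\mu(R))$. Every lift of class $q$ satisfies
\[
\hat\gamma(t)\ge\frac{\bar\mu(R)}{16}\qquad\text{for }
t\le\frac{R-r}{4AL^{1/q}} .
\]
Moreover, $\gamma(t)\ge\frac34\bar\mu(R)\exp(-12tL^2/(R-r)^2)$ for all $t\ge0$.
\end{proposition}

\begin{proof}
First let $q>1$. Take a smooth $f$ with values in $[0,1]$, equal to $0$ on
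$\{|x|\le r\}$ and to $1$ on $\{|x|\ge R\}$, with $|\nabla f|\le2/(R-r)$. As
$1-f\in C_c^\infty$, we have $|\hL\hat f|\le2\tilde w/(R-r)$, where
$\tilde w=w\mathbf 1_{\{|x|\ge r\}}$. Let
$g=\mathbf 1_{\{|x|\ge R\}}/\bar\mu(R)$. By invariance, $g_s=\hat P_s^*g$ is a
probability density bounded by $1/\bar\mu(R)$. Jensen's inequality gives
\[
\exp\big((\langle g_s,\tilde w\rangle/A)^q\big)-1
\le\int g_s\big(e^{(\tilde w/A)^q}-1\big)\dd\hat\mu
\le\frac{\bar\mu(r)}{\bar\mu(R)},
\]
so $\langle g_s,\tilde w\rangle\le AL^{1/q}$. For $t$ in the stated range,
\[
\langle g,\hat P_t\hat f\rangle
=1+\int_0^t\langle g_s,\hL\hat f\rangle\,\dd s\ge\tfrac12\ge\mu(f)+\tfrac14 .
\]
Since $\|g\|^2=1/\bar\mu(R)$, Cauchy--Schwarz yields
$\Var(\hat P_t\hat f)\ge\bar\mu(R)/16$.

For $q=1$ we use a bottleneck, in the spirit of \cite{CLP}. Cut $[r,R]$ into
$\lceil L\rceil\le2L$ intervals of equal length $\delta$. One of them, say
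$[s,s+\delta]$, satisfies $\bar\mu(s)\le e\,m$, where
$m=\bar\mu(s+\delta)\ge\bar\mu(R)$. Let $f=\min\{1,(|x|-s)_+/\delta\}$. Since
$\mu(f)^2\le\bar\mu(s)\mu(f^2)$,
\[
\Var_\mu(f)\ge\tfrac34m,\qquad \cE(f)\le m/\delta^2 .
\]
Lemma~\ref{lem:diss} now gives $\hat\gamma(t)\ge m/4$ for $t\le\delta/2$.

For the last claim, use the same $f$ in
$\Var(P_tf)\ge\Var(f)\exp(-2t\cE(f)/\Var(f))$. This inequality follows from
the spectral theorem and Jensen's inequality.
\end{proof}

Adding a multiple of $x\cdot v$ to the Hamiltonian is a classical device
\citep{MSH}; see \cite{Cao} for weak confinement with constant friction. We use
a rescaled and truncated version of this term.

\begin{proposition}\label{prop:drift}
Let $k$ be a profile for which (A) holds, and let $\sigma$ be given by
\eqref{eq:tau}. If $k\equiv1$, suppose that $q=2$ and that $\varepsilon$ is
small enough in terms of $d$ and $c_0$. Put $u=k(\jx)^{1/q}$. Then there are
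$\lambda>0$ and a smooth function $G$ such that
\begin{equation}\label{eq:G}
U(x/2)+\psi(v)-C\le G(x,v)\le H(x,v)+2k(\jx)
\end{equation}
and, outside a compact subset of $\R^d\times\mathsf V$,
\begin{equation}\label{eq:drift}
\hL G+\lambda\Gamma(G)\le-c\,\sigma\,(u^2+w^2).
\end{equation}
\end{proposition}

\begin{proof}
Write $r=\jx$, $n=x/r$ and $k=k(r)=u^q$, so that
$\sigma=\varepsilon u^{q-1}/r$. For $a\in(0,1)$ set
\[
G=H+a\Xi,\qquad \Xi=k\arctan y,\qquad y=\varepsilon u^{1-q}\,n\cdot v .
\]
The upper bound in \eqref{eq:G} is clear. By (A), $U(x)-U(x/2)\ge ck-C$. Hence
the lower bound holds for all small $a$, and for every $a$ if $k\equiv1$.

Using $rk'\le Ck$ and $|\arctan y|\le|y|$, we find
\[
\nabla_v\Xi=\frac{\varepsilon u\,n}{1+y^2},\qquad
|\Delta_v\Xi|\le\varepsilon^2u^{2-q},\qquad
|\nabla_x\Xi|\le\frac{C\varepsilon u|v|}r .
\]
It follows that $\Gamma(G)\le\sigma(w+\varepsilon u)^2$. So it suffices to prove
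\eqref{eq:drift} with $\lambda=0$, and then to take $\lambda$ small. We have
$\sigma^{-1}\hL H=\Delta\psi-w^2$ and
\begin{equation}\label{eq:Xi}
\sigma^{-1}\hL\Xi\le\sigma^{-1}\nabla\psi\cdot\nabla_x\Xi
-u^{2-q}\,\frac{x\cdot\nabla U}{1+y^2}+\varepsilon^2u^{2-q}+\varepsilon uw .
\end{equation}

\emph{The case $k\to\infty$.} By \eqref{eq:psi}, the first term in
\eqref{eq:Xi} is at most $Cu^{2-q}(1+w)^q$. By (A),
$x\cdot\nabla U\ge cu^q-C$ everywhere. If $w\le u$, then $|y|\le C$ by
\eqref{eq:psi}, because $u\ge1$. Hence $u^2/(1+y^2)\ge c(u^2-w^2)$ everywhere.
Combining these bounds and applying Young's inequality,
\[
\sigma^{-1}\hL\Xi\le-c(u^2-w^2)+Cu^{2-q}(1+w)^q+\varepsilon uw
\le-c_1u^2+C_1(1+w^2).
\]
For $a\le1/(4C_1)$, this and \eqref{eq:psi} give
$\sigma^{-1}\hL G\le C-\frac14w^2-ac_1u^2$. The claim follows, because
$u^2+w^2$ has compact sublevel sets.

\emph{The case $k\equiv1$, $q=2$.} Now $u=1$, $w=|v|$ and $\Delta\psi=d$. The
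first term in \eqref{eq:Xi} equals $(|v|^2-(n\cdot v)^2)/(1+y^2)\le|v|^2$.
Therefore
\[
\sigma^{-1}\hL G\le d-(1-a)|v|^2-a\,\frac{x\cdot\nabla U}{1+y^2}
+\varepsilon^2+\varepsilon|v| .
\]
This proves the claim for $|x|\le r_0$ and large $|v|$. For $|x|\ge r_0$, the
fraction is at least $(d+c_0)(1-\varepsilon^2|v|^2)$. Fix $a$ with
$d/(d+c_0)<a<1$. For small $\varepsilon$, the right side is then at most
$-c(1+|v|^2)$.
\end{proof}

We record some consequences of the tail assumption, proved in the Appendix.

\begin{lemma}\label{lem:tail}
Under Assumption~\ref{asp}, for $|x|=r\ge r_0$ and $\Lambda\ge1$,
\begin{gather}
(d+c_0k(r))\log\Lambda\le U(\Lambda x)-U(x)\le C_0k(\Lambda r)\log\Lambda,
\label{eq:ray}\\
\bar\mu(\Lambda r)\le\Lambda^{-c_0k(r)}\bar\mu(r),\qquad
\bar\mu(r)\le e^{Ck(r)}\bar\mu(2r).\label{eq:tail}
\end{gather}
\end{lemma}

In the next two statements, $(Q_t)$ is the semigroup of either \eqref{eq:sde}
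or the overdamped diffusion, with generator $\cA$ and invariant law $\nu$.
Proposition~\ref{prop:basic} supplies the irreducibility and smallness
hypotheses of the following known results.

\begin{theorem}\label{thm:lyap}
Suppose that $W\ge1$ is smooth, $D$ is compact and
$\cA W\le-\varphi(W)+C\mathbf 1_D$.
\begin{enumerate}
\item \citep[Theorem 5.2]{DMT} If $\varphi(s)=cs$, then $\nu(W)<\infty$ and
$\|Q_t(z,\cdot)-\nu\|_\TV\le CW(z)e^{-c't}$ for some $c'>0$.
\item \citep[Theorems 3.10 and 3.11]{DFG} Let $\varphi$ be positive,
increasing, concave and differentiable, with $\varphi'\to0$. Let $J$ solve
$J'=\varphi(J)$, $J(0)=1$. Then
\[
\int_0^\infty J'(t)\,\|Q_t(z,\cdot)-Q_t(z',\cdot)\|_\TV\,\dd t
\le C\,(W(z)+W(z')).
\]
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:scales}
Let Assumption~\ref{asp} hold. Let $\tau=\tau_2^2$, or let $\tau=\tau_q$ with
$\alpha<\alpha_q$. Let $h$ be smooth with $ck(r)\le rh'(r)\le Ck(r)$ for large
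$r$, and let $G$ be smooth with compact sublevel sets. Suppose that, for some
$\lambda>0$, some $\Lambda\ge1$ and all large $R$,
\begin{align}
\cA G+\lambda\Gamma(G)&\le-c\,k(R)/\tau(R)\quad\text{on }\{G=h(R)\},
\label{eq:H1}\\
\nu\big(G>h(\Lambda R)\big)&\le C\bar\mu(R).\label{eq:H2}
\end{align}
Then $\Var_\nu(Q_tf)\le C\bar\mu(R)\|f\|^2_\osc$ for all large $R$ and all
$t\ge C\tau(R)$.
\end{proposition}

\begin{proof}
Adding a constant to $G$ and $h$, we may assume $G\ge0$. Put
$D_R=\{G\le h(R)\}$. The function $\tau$ varies regularly with positive index,
and $k/\tau$ eventually decreases to zero. Fix $R_0$ beyond which this
monotonicity and the hypotheses hold.

\emph{Step 1: contraction at one scale.} We claim that for every $M>0$ there is
$C_M$ such that, for all large $R$,
\begin{equation}\label{eq:contr}
\|Q_t(z,\cdot)-Q_t(z',\cdot)\|_\TV\le e^{-Mk(R)}
\qquad\text{for }z,z'\in D_R,\ t\ge C_M\tau(R).
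\end{equation}
Let $R'=NR$, where $N$ is a large constant depending on $M$. Then
$\tau(R')\le C_N\tau(R)$ and
\begin{equation}\label{eq:gap}
h(R')-h(R)\ge c\,k(R)\log N .
\end{equation}

Suppose first that $k\to\infty$. Define $\rho(s)=k(r)/\tau(r)$ when
$s=e^{\lambda h(r)}$ with $r\ge R_0$, and extend $\rho$ continuously by a
constant to smaller $s\ge0$. Then $\rho$ decreases to zero. It is slowly
varying, since $|s\rho'(s)/\rho(s)|\le C/k(r)\to0$. Hence
$s\rho(s)\le\int_0^s\rho\le Cs\rho(s)$. By \eqref{eq:H1},
Theorem~\ref{thm:lyap}(2) applies to $W=e^{\lambda G}$, with $\varphi(s)$ a
small multiple of $\int_0^s\rho$. The function $J$ reaches
$e^{\lambda h(R')}$ at time
\[
\int_1^{e^{\lambda h(R')}}\frac{\dd s}{\varphi(s)}
\le C+C\int_{R_0}^{R'}\frac{\tau(r)}r\,\dd r\le C\tau(R').
\]
The total variation distance is nonincreasing in $t$. From that time on, it is
therefore at most $Ce^{\lambda h(R)}/(e^{\lambda h(R')}-1)$. By \eqref{eq:gap},
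this gives \eqref{eq:contr} for large $N$.

Suppose now that $k\equiv1$, so that $\tau(r)$ is $r$ or $r^2$. Choose
$\theta\in(0,\lambda]$ with $\theta rh'(r)\le1$ for $r\ge R_0$. Then
$e^{\theta h}/\tau$ is nonincreasing, and \eqref{eq:H1} gives
\[
\cA e^{\theta G}\le-c\,e^{\theta h(R')}/\tau(R')
\quad\text{on }\{h(R_0)<G<h(R')\}.
\]
Let $S$ be the exit time from this region. For $z\in D_R\setminus D_{R_0}$,
Dynkin's formula and \eqref{eq:gap} yield
\[
\mathbb P_z\big(\text{exit through }\{G=h(R')\}\big)
+c\,\frac{\mathbb E_zS}{\tau(R')}\le e^{-\theta(h(R')-h(R))}\le N^{-c}.
\]
So from any $z\in D_R$, the process visits $D_{R_0}$ by time $\tau(R')$ with
probability at least $1-CN^{-c}$. By the strong Markov property,
\[
\|Q_{2\tau(R')}(z,\cdot)-\nu\|_\TV\le CN^{-c}
+\sup_{z_0\in D_{R_0}}\|Q_{\tau(R')}(z_0,\cdot)-\nu\|_\TV .
\]
The last term tends to zero as $R\to\infty$, by Proposition~\ref{prop:basic}.
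Taking $N$ large gives \eqref{eq:contr}.

\emph{Step 2: induction over scales.} Let
\[
\omega(t)=\sup\big\{\|(g\nu)Q_t\|_\TV:\ |g|\le1,\ \nu(g)=0\big\}.
\]
For such $g$, the signed measure $\zeta=(g\nu)Q_s$ has total mass zero, and
$|\zeta|\le\nu$ by invariance. Fix $z'\in D_{\Lambda R}$ and write
\[
\zeta Q_t=\int\big(Q_t(z,\cdot)-Q_t(z',\cdot)\big)\,\zeta(\dd z).
\]
Using \eqref{eq:contr} on $D_{\Lambda R}$ and \eqref{eq:H2} on its complement,
we obtain
\begin{equation}\label{eq:rec}
\omega\big(s+C_M\tau(\Lambda R)\big)\le e^{-Mk(R)}\omega(s)+C\bar\mu(R).
\end{equation}
By \eqref{eq:tail}, we can fix $M$ so that
$e^{-Mk(R)}\bar\mu(R/2)\le\frac12\bar\mu(R)$ for all large $R$. For a large
$j_0$, put $s_j=\sum_{i=j_0}^jC_M\tau(\Lambda2^i)$, so that
$s_j\le C\tau(2^j)$. By \eqref{eq:rec}, the ratios
$b_j=\omega(s_j)/\bar\mu(2^j)$ satisfy $b_j\le\frac12b_{j-1}+C$, and hence are
bounded. Choosing $2^j\in[R,2R)$ gives $\omega(t)\le C\bar\mu(R)$ for
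$t\ge C\tau(R)$.

Finally, if $0\le f\le1$ and $g=Q_tf-\nu(f)$, then
$\Var_\nu(Q_tf)=\nu(g\,Q_tf)\le\omega(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(1) Condition (A) holds with $k(r)=r^{\alpha_q}$. For this profile,
\eqref{eq:tau} is the stated friction and $\sigma u^2=\varepsilon$. By
Proposition~\ref{prop:drift}, $W=e^{\lambda(G-\min G)}$ satisfies
$\hL W\le-cW$ outside a compact set. Theorem~\ref{thm:lyap}(1) gives the first
bound, and integrating it against $\hat\mu$ gives the second.

(2) Fix $r$ with $\bar\mu(r)\le1/4$, and let $L_R=\log(1/\bar\mu(R))$, so that
$L\le L_R$. Proposition~\ref{prop:lower} gives
\[
\tfrac1{16}e^{-L_R}\le C\exp\big(-c(R-r)L_R^{-1/q}\big).
\]
Hence $L_R^{1+1/q}\ge cR$ for all large $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) Apply Proposition~\ref{prop:lower} with $r=R/2$. By \eqref{eq:tail},
$L\le Ck(R)$. Hence $\hat\gamma(c\tau_q(R))\ge\bar\mu(R)/16$ for all large $R$.

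(2) By part (1), it remains to verify \eqref{eq:H1} and \eqref{eq:H2} with
$\tau=\tau_q$. We take $G$ from Proposition~\ref{prop:drift}, and
$h(r)=U(re_1)$ for a fixed unit vector $e_1$. By Assumption~\ref{asp}, for all
large $R$,
\begin{equation}\label{eq:ball}
U(x)+2k(\jx)\le h(R)+Ck(R)\qquad\text{for }|x|\le R .
\end{equation}

\emph{Verification of \eqref{eq:H1}.} Let $N$ be a large constant, and let
$G(x,v)=h(R)$ with $R$ large. If $|x|\ge Nr_0$, then \eqref{eq:G},
\eqref{eq:ray} and (B) give
\[
h(R)\ge U(x/2)-C\ge U(x/N)+c_0k(|x|/N)\log(N/2)-C\ge h(|x|/N).
\]
So in every case $|x|\le NR$, and therefore $\sigma(x)\ge c\,k(R)^{1-1/q}/R$.

If $|x|\ge R/N$, then $u^q\ge ck(R)$. If $|x|<R/N$, then \eqref{eq:G},
\eqref{eq:ball} and \eqref{eq:ray} give
\[
\psi(v)\ge h(R)-h(R/N)-Ck(R/N)\ge(c_0\log N-C)\,k(R/N)\ge ck(R),
\]
and so $(1+w)^q\ge ck(R)$ by \eqref{eq:psi}. As $u\ge1$, in both cases
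$u^2+w^2\ge ck(R)^{2/q}$. Thus
\[
\sigma(u^2+w^2)\ge c\,k(R)^{1+1/q}/R=c\,k(R)/\tau_q(R),
\]
and \eqref{eq:H1} follows from \eqref{eq:drift}.

\emph{Verification of \eqref{eq:H2}.} Integrating over $\{R\le|x|\le2R\}$ and
using \eqref{eq:ball} and \eqref{eq:ray}, we find a constant $C_2$ with
\[
\bar\mu(R)\ge cR^de^{-h(R)-C_2k(R)}.
\]
Put $E=h(R)+(C_2+1)k(R)$. By \eqref{eq:G} and \eqref{eq:ray}, if $\Lambda$ is
large then $G>h(\Lambda R)$ forces $|x|\ge R$ or $H>E$.

The set $\{\psi\le s\}$ has volume at most $C(1+s_+)^{d/2}$. Hence
$\kappa(\psi>s)\le C(1+s_+)^{d/2}e^{-s}$ for all real $s$. By \eqref{eq:ray}
and (B), we also have $E-U(x)\le Ck(R)(1+\log(R/|x|))$ for $0<|x|\le R$.
Therefore
\begin{align*}
\hat\mu(|x|\le R,\,H>E)
&\le Ce^{-E}\int_{|x|\le R}\big(1+(E-U(x))_+\big)^{d/2}\dd x\\
&\le CR^dk(R)^{d/2}e^{-E}\le C\bar\mu(R).
\end{align*}
This proves \eqref{eq:H2}. Proposition~\ref{prop:scales} now gives
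$\hat\gamma(C\tau_q(R))\le C\bar\mu(R)$.

(3) Take $h(r)=\int_1^rk(s)\,\dd s/s$ and a smooth $G$ equal to $h(|x|)$ for
large $|x|$. Then \eqref{eq:H2} is immediate. For large $r=|x|$, (A) gives
\[
\cL G=\frac k{2r^2}\Big(\frac{rk'}k+d-2-x\cdot\nabla U\Big)
\le-\frac{c_0k^2}{2r^2},\qquad \Gamma(G)=\frac{k^2}{2r^2}.
\]
So \eqref{eq:H1} holds with $\lambda=c_0/2$ and $\tau=\tau_2^2$, and
$\gamma(C\tau_2(R)^2)\le C\bar\mu(R)$. Conversely,
Proposition~\ref{prop:lower} with $r=R/2$, together with \eqref{eq:tail}, gives
\[
\gamma(\tau_2(R)^2)\ge e^{-Ck(R)}\bar\mu(R)\ge\bar\mu(NR)
\]
for a large constant $N$. Since $\tau_2(NR)\le N\tau_2(R)$, the claim follows.
\end{proof}

\section{Examples}\label{sec:ex}
The overdamped rates quoted below agree with the known upper and lower bounds;
see \cite{RW}, \cite{CGGR}, \cite{BSWW} and \cite{BM}.

\subsection{Exponential case}
Let $U(x)=\jx^\alpha$ with $2/3\le\alpha<1$. The overdamped diffusion has no
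spectral gap. Nevertheless, by Theorem~\ref{thm:threshold}, the process
\[
\dd X_t=V_t\,\dd t,\qquad
\dd V_t=-\nabla U(X_t)\,\dd t-\langle X_t\rangle^{-2/3}V_t\,\dd t
+\sqrt2\,\langle X_t\rangle^{-1/3}\dd B_t
\]
is geometrically ergodic in every dimension.

This is consistent with \cite{EL}. By Lemma~\ref{lem:diss}, $\hat P_t$ has norm
one on the centred functions of $\ELL^2(\hat\mu)$ for every $t$, so its
relaxation time is infinite. For nonreversible chains, geometric ergodicity
without an $\ELL^2$ spectral gap was exhibited by \cite{KM}. Here it occurs for
Langevin dynamics with smooth coefficients.

\subsection{Stretched exponential case}
Suppose that $x\cdot\nabla U(x)$ lies between two positive multiples of
$|x|^\alpha$ for large $|x|$, where $0<\alpha<1$. Examples are $\jx^\alpha$ and
$\sum_i\langle x_i\rangle^\alpha$. Then Assumption~\ref{asp} holds with
$k(r)=r^\alpha$, and $\bar\mu(r)\approx\exp(-r^\alpha)$. For
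$\alpha\le\alpha_q$, Theorems~\ref{thm:threshold} and~\ref{thm:main} show that
the best rate in class $q$ is
\[
\hat\gamma(t)\approx\exp\big(-t^{q\alpha/(q-\alpha)}\big).
\]
For $U=\jx^\alpha$, the WPI function is of order
$\exp(-s^{\alpha/(2-2\alpha)})$ \citep{CGGR}, so the square-root bound of
\cite{GRW} corresponds to $\exp(-t^\alpha)$. The exponents of $t$ compare as
follows.
\begin{center}
\begin{tabular}{llcc}
\hline
 & friction & exponent & at $\alpha=1/2$\\
\hline
overdamped diffusion & & $\alpha/(2-\alpha)$ & $1/3$\\
square-root bound on WFPIs & & $\alpha$ & $1/2$\\
best sub-Gaussian lift, $\alpha\le2/3$ & $\jx^{\alpha/2-1}$
 & $2\alpha/(2-\alpha)$ & $2/3$\\
best of all lifts, $\alpha\le1/2$ & $\jx^{-1}$ & $\alpha/(1-\alpha)$ & $1$\\
\hline
\end{tabular}
\end{center}

\subsection{Polynomial case and the Cauchy distribution}
Let $U(x)=(d+p)\log\jx$ with $p>0$. Assumption~\ref{asp} holds with
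$k\equiv1$, so $R_q(t)=t$ for every $q$. The overdamped rate is
$\gamma(t)\approx t^{-p/2}$. Underdamped Langevin dynamics with friction
$\varepsilon/\jx$ and small $\varepsilon$ satisfies
\[
ct^{-p}\le\hat\gamma(t)\le Ct^{-p}\qquad\text{for all large }t,
\]
and no lift has a better order. The doubling of the exponent allowed by
\cite{GRW} is thus attained in $\ELL^2$ in every dimension, although by
Theorem~\ref{thm:wfpi} no WFPI can certify it.

For the one-dimensional Cauchy distribution, \cite{GRW} conjectured that the
Zig-Zag process has the rate $t^{-1}$. Taking $d=p=1$ proves the lower bound in
that conjecture, and shows that underdamped Langevin dynamics reaches this rate
once its friction decays like $\varepsilon/|x|$.

\section*{AI Statement}
This note, including its proofs, was produced by an AI system.

\section{Appendix}
\begin{proof}[Proof of Proposition~\ref{prop:basic}]
The function $H$ has compact sublevel sets in $\R^d\times\mathsf V$, and
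$\hL H=\sigma(\Delta\psi-w^2)\le C$. Hence there is no explosion. Integration
by parts gives $\int\hL g\,\dd\hat\mu=0$ for $g\in C_c^\infty$, so $\hat\mu$ is
invariant by Echeverr\'ia's theorem \citep[Theorem 4.9.17]{EK}.

For $f\in C_c^\infty(\R^d)$ we have
$f(X_t)-f(X_0)=\int_0^t\nabla\psi(V_s)\cdot\nabla f(X_s)\,\dd s$. Thus
$\hat f\in\mathcal D(\hL)$ and $\hL\hat f=\nabla\psi\cdot\nabla f$. The lift
identities hold because $\nabla\psi$ is centred with identity covariance. They
extend to $\mathcal D(\cL)$ because $C_c^\infty$ is a core. For $q>1$, the
bound $w^q\le C\psi$ shows that the lift is of class $q$.

Since $\sigma>0$ and $\nabla^2\psi$ is invertible, the parabolic H\"ormander
condition holds. The kernels therefore have jointly smooth densities
\citep{IK}, and by Scheff\'e's lemma they are continuous in the starting point
for the total variation norm. Since $\nabla\psi$ is a diffeomorphism from
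$\mathsf V$ onto $\R^d$, every smooth path of positions is produced by some
control. By the support theorem, every nonempty open set has positive
probability from every point at every positive time. The same properties hold
for the overdamped diffusion, which is elliptic.

It follows that compact sets are small and that the time-one transition
probabilities are mutually equivalent. Doob's theorem \citep{KS} gives
convergence in total variation from every point. The distance to equilibrium is
continuous in the starting point and monotone in time, so Dini's theorem makes
the convergence uniform on compact sets.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Integrating (A) and (B) along the ray through $x$ gives \eqref{eq:ray}. With
$Z=\int e^{-U}$, a change of variables gives
\[
\bar\mu(\Lambda r)=Z^{-1}\int_{|x|\ge r}\Lambda^de^{-U(\Lambda x)}\dd x .
\]
The lower bound in \eqref{eq:ray} now yields the first inequality in
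\eqref{eq:tail}. For the second, take $\Lambda=2$ and keep only the region
$r\le|x|<2r$. The upper bound in \eqref{eq:ray} then gives
$\bar\mu(2r)\ge2^{-C_0k(4r)}(\bar\mu(r)-\bar\mu(2r))$.
\end{proof}

\end{document}
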